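# From Gaussian Reverse Gaps to Computational Lower Bounds for Dual Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reverse detection–estimation gap in a norm shows that the norm is hard to approximate. We ask whether the dual norm inherits the gap. The equivalence of membership and optimization does not settle this, because it fails for oracles with constant multiplicative error. We prove that the gap is inherited, up to a factor $(\log p)^3$, in every Gaussian spike model whose prior is isotropic and homogeneous and whose unit spikes have primal and dual norms with bounded product. The reduction exchanges signal and noise: the Gaussian becomes the signal, and a sum of spikes becomes the noise.

Under the spiked-tensor conjecture of Tang, Han and Zhang, we obtain the direct reverse gap for the tensor nuclear norm that they conjectured to exist. It rules out distortion $p^{d/4-1/2}/\operatorname{polylog}(p)$ for every randomized polynomial-time algorithm, with no convexity or dualizability requirement. The same bound holds for the dual of the tensor cut norm. Under planted-clique hardness, we show that the optimal distortion for the duals of the $k$-sparse spectral and cut norms is $\sqrt k$ up to logarithmic factors.

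## 1 Introduction

The *dual* of a norm $\|\cdot\|$ on a Euclidean space $\mathcal F_p$ is $\|T\|^\circ=\sup_{\|S\|\le1}\langle S,T\rangle$. When $\|\cdot\|$ measures the largest correlation with a set of structured atoms, $\|T\|^\circ$ is the least cost of writing $T$ as a combination of those atoms. Such norms are standard regularizers (Chandrasekaran et al., 2012), and the tensor nuclear norm is a leading example.

A randomized algorithm $g$ approximates a norm $\nu$ with *distortion* $\gamma_{g,p}=\rho_{g,p}\zeta_{g,p}$, where $\rho_{g,p},\zeta_{g,p}\ge1$, if for every input $T$, with probability at least $2/3$,
$$
\rho_{g,p}^{-1}\,\nu(T)\le g(T)\le\zeta_{g,p}\,\nu(T).
$$

Tang, Han and Zhang (2026), henceforth THZ, derive lower bounds on distortion from *reverse detection–estimation gaps*. A reverse gap of size $s/r$ in $\nu$ consists of two laws $\mathbb Q_p,\mathbb P_p$ and a latent parameter $\mu$ with three properties:

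- $\mu=0$ under $\mathbb Q_p$, and $\nu(\mu)\ge s$ almost surely under $\mathbb P_p$;
- an efficient estimator satisfies $\nu(\widehat\mu-\mu)\le r$ with high probability under both laws;
- no efficient test distinguishes the laws with vanishing error.

All the gaps in THZ concern norms defined by maximizing over atoms. Their bound for the nuclear norm is indirect. It covers only approximators that are themselves norms and have efficiently computable duals, and they conjecture that a direct gap exists. We study the general question behind that conjecture: *does a reverse gap for a norm force a reverse gap for its dual?*

### 1.1 Main contributions

**A duality theorem for reverse gaps.** Suppose that $\lambda\theta+Z$ is hard to distinguish from a standard Gaussian $Z$ in dimension $N$, where the unit spike $\theta$ is isotropic and homogeneous. We construct random combinations of spikes $\xi_0,\xi_1$, each with total coefficient mass $O(N(\log p)^3/\lambda)$, such that
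$$
Z+\xi_1\qquad\text{and}\qquad\sigma Z+\xi_0
$$
are computationally indistinguishable for some $\sigma\le N^{-1/2}$ (Theorem 1). This converts a primal gap into a dual gap at the cost of a factor $(\log p)^3$ (Theorem 2). The only hardness assumption is that a single spike cannot be detected with vanishing error.

**Tensor nuclear norm.** Under Conjecture 2 of THZ, for fixed $d\ge3$ and $B>(d-2)/2$, no polynomial-time algorithm approximates the order-$d$ nuclear norm with distortion
$$
o\!\left(p^{d/4-1/2}/(\log p)^{B+3}\right).
$$
The result also holds for symmetric tensors, for the nuclear $q$-norms with $2\le q\le\infty$, and for the dual tensor cut norm (Theorem 3).

**Dual sparse matrix norms.** Under planted-clique hardness at clique size $k$, distortion $o(\sqrt k/(\log p)^4)$ is impossible for the duals of both sparse norms of THZ (Theorem 4). An explicit formula achieves $3\sqrt k$ for one and $O(\sqrt{k\log k})$ for the other.

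### 1.2 Related literature

**Complexity of dual norms.** Friedland and Lim (2016) show that computing a norm to arbitrary precision is polynomially equivalent to computing its dual. They use this to prove NP-hardness for the nuclear norm (Friedland and Lim, 2018), without a growing approximation factor. Harrow and Montanaro (2013) prove hardness for convex approximations to the set of separable states, a restriction similar to the one in THZ. We know of no published polynomial-factor lower bound against unrestricted algorithms for the dual norms considered here.

On the algorithmic side, He et al. (2023) achieve distortion $O_d((p/\log p)^{(d-2)/2})$ for the nuclear norm. See also Bernasconi and Malavolta (2026) for recent algorithmic work.

**Hardness amplification.** Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025) deduce very small distinguishing advantages from the ordinary planted-clique hypothesis. The latter remove the low-degree part of a test, apply a noise operator, and use anticoncentration. Our Proposition 1 is a Gaussian version of their idea, with a growing degree so that only logarithmic factors are lost. Nagda and Wein (2026) boost weak tests to strong tests in Gaussian models.

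**Moment matching and sums of spikes.** Priors with matching moments are a classical tool for lower bounds on nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). We apply them to spike strengths inside a hybrid argument. De and Kunisky (2026) compare sums of random rank-one tensors with Gaussian tensors. Their low-degree hard regime retains a dominant Gaussian component under both hypotheses, whereas a nuclear-norm gap requires removing it from one.

### 1.3 Notation

We write $L=\log p$, and $\|\cdot\|_2$ for the Euclidean or Frobenius norm. Total variation distance is $d_{\rm TV}$, and w.h.p. means with probability tending to one. Inequalities are asserted for sufficiently large $p$. A test *strongly distinguishes* two laws if the sum of its error probabilities tends to zero. Its *advantage* is the absolute difference of its two acceptance probabilities.

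*Efficient* means uniform, randomized and polynomial-time in $p$. We describe algorithms using real arithmetic and Gaussian samples. Every query made by our reductions contains fresh Gaussian noise of inverse-polynomial variance, so polynomially many bits of precision suffice.

### 1.4 Organization

Section 2 states the general results. Sections 3 and 4 apply them to tensors and sparse matrices, and Section 5 discusses their scope. The appendices contain the upper bounds, two auxiliary lemmas, and the deferred proofs.

## 2 Motivating Example and the General Framework

### 2.1 The tensor nuclear norm

For $T\in(\mathbb R^p)^{\otimes d}$, let
$$
\|T\|_s=\sup_{\|x_1\|_2=\dots=\|x_d\|_2=1}\langle T,x_1\otimes\dots\otimes x_d\rangle,
\qquad \|T\|_*=\|T\|_s^\circ .
$$
A standard Gaussian tensor satisfies $\|Z\|_s\le C_d\sqrt p$ w.h.p., so $\|Z\|_*\ge\|Z\|_2^2/\|Z\|_s\ge c_dp^{d-1/2}$. Three natural attempts to prove hardness for $\|\cdot\|_*$ fail.

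*Dualizing the approximator.* In $\mathbb R^N$, let $u=(e_1+w)/\sqrt2$, with $w$ a uniform unit vector orthogonal to $e_1$. Let $K$ be the convex hull of the Euclidean ball and $\pm tu$, where $t$ is large. A fixed query $x$ satisfies $|\langle x,u\rangle|\le0.8\|x\|_2$ except with probability $e^{-\Omega(N)}$. In that case, projecting onto $u^\perp$ gives $0.6\|x\|_2\le\|x\|_K\le\|x\|_2$. An oracle of distortion 2 can therefore answer polynomially many queries as if $K$ were the ball. Yet the two dual norms of $e_1$ are $t/\sqrt2$ and $1$.

*Keeping the Gaussian noise.* Every tensor satisfies $\|\mu\|_*\le p^{(d-1)/2}\|\mu\|_2$. A signal with $\|\mu\|_*\gg\|Z\|_*$ thus has $\|\mu\|_2\gg\|Z\|_2$, and the statistic $\|\mu+Z\|_2$ detects it.

*Comparing a Gaussian with a sum of spikes.* In the symmetric setting, a polynomial of degree at most four distinguishes a normalized sum of $o(p^d)$ random rank-one tensors from a Gaussian (De and Kunisky, 2026, Theorem 2.6).

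Our construction puts spikes under both hypotheses and chooses their strengths so that these low-degree differences cancel.

### 2.2 Symmetric spike models

Let $\mathcal E_p\subseteq\mathcal F_p$ be a subspace of dimension $N$, with an efficiently computable orthonormal basis. Assume that $N\to\infty$ and $N\le p^{C_0}$ for a fixed integer $C_0$. Let $Z$ be standard Gaussian on $\mathcal E_p$.

**Definition 1.** A *symmetric spike model* consists of an efficiently computable $\lambda\in[1,\sqrt N]$ and an efficiently samplable unit vector $\theta\in\mathcal E_p$, independent of $Z$, with the following properties.

- **(M1) Isotropy.** The vectors $\theta$ and $-\theta$ have the same law, and $\mathbb E\langle\theta,x\rangle^2=\|x\|_2^2/N$ for all $x\in\mathcal E_p$.
- **(M2) Homogeneity.** There is an efficiently samplable orthogonal map $O$ of $\mathcal E_p$ such that $O\theta_0$ has the law of $\theta$ for every $\theta_0$ in the support of $\theta$.

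The model is *hard* if no efficient test strongly distinguishes $\lambda\theta+Z$ from $Z$.

Given a norm $\|\cdot\|$ on $\mathcal F_p$, choose $\alpha_p$ and $r_p$ with
$$
\|\theta\|^\circ\le\alpha_p\ \text{ almost surely},\qquad \|Z\|\le r_p\ \text{ w.h.p.},
\qquad\text{and set } s_p=\lambda/\alpha_p. \tag{1}
$$
Since $1=\langle\theta,\theta\rangle\le\|\theta\|\|\theta\|^\circ$, we have $\|\lambda\theta\|\ge s_p$. A hard model therefore gives a reverse gap of size $s_p/r_p$ in $\|\cdot\|$. In all our applications $s_p$ is within a constant factor of $\|\lambda\theta\|$.

### 2.3 The general duality theorem

The first step shows that efficient tests can see only the low-order moments of a random spike strength.

**Proposition 1 (Matching moments).** Consider a hard symmetric spike model. Fix an integer $A\ge1$, and let $D=\lceil(A+1)L/\log L\rceil$. Let $t_0,t_1\in[-L^{-2},L^{-2}]$ be efficiently samplable and independent of $(\theta,Z)$, with $\mathbb Et_0^m=\mathbb Et_1^m$ for $1\le m\le D$. Then every efficient test has advantage less than $p^{-A}$ between $t_0\lambda\theta+Z$ and $t_1\lambda\theta+Z$ for infinitely many $p$.

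This advantage is small enough to permit polynomially many replacements of one strength law by the other. We choose one law to produce tiny spikes together with even multiples of a base strength, and the other to produce odd multiples. The tiny spikes add up to a Gaussian. Replacing the first law by the second therefore removes Gaussian variance. Repeating this at geometrically decreasing scales gives the following theorem, which does not refer to any norm.

**Theorem 1 (Exchange of signal and noise).** For every hard symmetric spike model, there are efficiently samplable $\xi_0,\xi_1\in\mathcal E_p$, independent of $Z$, and an explicit $\sigma\le N^{-1/2}$, with the following properties.

1. With high probability, each $\xi_b$ is a finite sum $\sum_i\beta_i\theta_i$, with every $\theta_i$ in the support of $\theta$ and
$$\sum_i|\beta_i|\le CNL^3/\lambda .$$
The constant $C$ depends only on $C_0$.
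2. Let $\mathbb Q_p^\circ$ be the law of $\sigma Z+\xi_0$, and let $\mathbb P_p^\circ$ be the law of $Z+\xi_1$. Every efficient test $\phi$ satisfies
$$\liminf_{p\to\infty}\big|\mathbb P_p^\circ(\phi=1)-\mathbb Q_p^\circ(\phi=1)\big|=0 .$$

The proofs are in Appendices C.1 and C.2.

**Theorem 2 (Dual reverse gap).** Consider a hard symmetric spike model and a norm satisfying (1). Then $(\mathbb Q_p^\circ,\mathbb P_p^\circ)$ gives a reverse gap in $\|\cdot\|^\circ$ of size $c\,s_p/(r_pL^3)$, where $c>0$ depends only on $C_0$. Moreover, every efficient approximator $g$ of $\|\cdot\|^\circ$ satisfies
$$
\limsup_{p\to\infty}\ \gamma_{g,p}\,\frac{r_pL^3}{s_p}\ge\frac c2 .
$$

*Proof.* Put
$$
s^\circ=\frac N{2r_p},\qquad r^\circ=\frac{(C+2)\alpha_pNL^3}{\lambda},\qquad c=\frac1{2(C+2)} ,
$$
so that $s^\circ/r^\circ=c\,s_p/(r_pL^3)$.

With high probability $N/2\le\|Z\|_2^2\le4N$, and then also $\|Z\|^\circ\ge\|Z\|_2^2/\|Z\|\ge s^\circ$ w.h.p. By (M1), $Z=N\,\mathbb E_\theta[\langle Z,\theta\rangle\theta]$. It follows that $\|Z\|^\circ\le\alpha_p\sqrt N\|Z\|_2$, and hence w.h.p.
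$$
\|\sigma Z\|^\circ\le2\alpha_p\sqrt N\le2\alpha_pN/\lambda .
$$
Together with Theorem 1, this gives $\|\sigma Z+\xi_0\|^\circ\le r^\circ$ and $\|\xi_1\|^\circ\le r^\circ$ w.h.p.

Take the observation $Y$ itself as the estimator. Set $\mu=0$ under $\mathbb Q_p^\circ$. Under $\mathbb P_p^\circ$, set $\mu=Z$ if $\|Z\|^\circ\ge s^\circ$, and otherwise let $\mu$ be a fixed vector of dual norm $s^\circ$. The separation is $s^\circ$, the estimation radius is $r^\circ$, and Theorem 1 excludes strong detection. This is the claimed gap.

For the second assertion, suppose that $\gamma_{g,p}r^\circ<s^\circ/2$ for all large $p$. Taking the median of $p$ runs, we may assume that $g$ fails with probability $o(1)$. Given $Y$, draw an independent $Y'\sim\mathbb Q_p^\circ$ and accept if $g(Y)>g(Y')$.

Under $\mathbb Q_p^\circ$, exchangeability bounds the acceptance probability by $1/2$. Under $\mathbb P_p^\circ$, w.h.p.
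$$
g(Y)\ge\frac{s^\circ-r^\circ}{\rho_{g,p}}>\frac{s^\circ}{2\rho_{g,p}}>\zeta_{g,p}r^\circ\ge g(Y').
$$
The advantage is at least $1/2-o(1)$, contradicting Theorem 1. ∎

**Remark 1.** The test compares two outputs of $g$. It therefore needs neither computable approximation factors nor a computable threshold.

## 3 Tensor Nuclear Norm and Dual Tensor Cut Norm

### 3.1 The spike model

Fix $d\ge3$. Let $\theta=u^{(1)}\otimes\dots\otimes u^{(d)}$, with independent factors uniform on $\{\pm p^{-1/2}\}^p$. The entries of $\theta$ are uncorrelated, and independent sign changes in each mode give (M2). This is a symmetric spike model with $N=p^d$.

**Assumption 1 (Spiked-tensor hardness).** For a fixed $B>(d-2)/2$, this model is hard at $\lambda=p^{d/4}/L^B$.

This is the asymmetric form of the tensor PCA conjecture (Montanari and Richard, 2014; Kunisky et al., 2019). It follows from Conjecture 2 and Proposition 2 of THZ.

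### 3.2 Computational lower bound

The tensor cut norm is
$$
\|T\|_{\square,d}=p^{-d/2}\max_{I_1,\dots,I_d\subseteq[p]}|\langle T,\mathbf 1_{I_1}\otimes\dots\otimes\mathbf 1_{I_d}\rangle| .
$$
It is at most $\|T\|_s$, so $\|T\|_*\le\|T\|_{\square,d}^\circ$. On $\operatorname{Sym}^d(\mathbb R^p)$, the nuclear norm is the dual of $\sup_{\|x\|_2=1}|\langle T,x^{\otimes d}\rangle|$.

**Theorem 3.** Suppose Assumption 1 holds. Let $\nu$ be either

- **(a)** any norm on $(\mathbb R^p)^{\otimes d}$ with $\|\cdot\|_*\le\nu\le\|\cdot\|_{\square,d}^\circ$, or
- **(b)** the nuclear norm on $\operatorname{Sym}^d(\mathbb R^p)$.

Then $\nu$ has a reverse gap of size $\Omega_d(p^{d/4-1/2}/L^{B+3})$, and every efficient approximator $g$ of $\nu$ satisfies
$$
\limsup_{p\to\infty}\ \gamma_{g,p}\,\frac{(\log p)^{B+3}}{p^{d/4-1/2}}>0 .
$$

The proof is in Appendix C.3.

**Remark 2 (Comparison with THZ).** Part (b) gives the direct gap conjectured in Section 5 of THZ. Their Corollary 1 has the same power of $p$, with logarithmic exponent $9d/2$. It assumes their cumulant conjecture and applies to deterministic, norm-valued, efficiently dualizable approximators. Theorem 3 assumes their spiked-tensor conjecture and applies to all efficient approximators.

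**Remark 3 (Nuclear $q$-norms).** The nuclear $q$-norm is the infimum of $\sum_i\prod_j\|x_{ij}\|_q$ over decompositions $T=\sum_ix_{i1}\otimes\dots\otimes x_{id}$. For $2\le q\le\infty$, its multiple by $p^{d(1/2-1/q)}$ satisfies (a). The lower inequality follows from $\|x\|_2\le p^{1/2-1/q}\|x\|_q$, and the upper one from $\|\mathbf 1_I\|_q\le p^{1/q}$.

## 4 Duals of the Sparse Matrix Norms

### 4.1 The spike model

The sparse norms of THZ are
$$
\|M\|_{\mathrm{sp},k}=\sup_{\|u\|_2=1,\ \|u\|_0\le k}|u^\top Mu|,
\qquad
\|M\|_{\square,k}=\max_{1\le|R|,|S|\le k}\frac{|\mathbf 1_R^\top M\mathbf 1_S|}{\sqrt{|R||S|}},
$$
defined on symmetric and on arbitrary $p\times p$ matrices, respectively. Their duals are the atomic norms generated by $\pm uu^\top$ and by $\pm\mathbf 1_R\mathbf 1_S^\top/\sqrt{|R||S|}$. The first is a symmetric version of the $(k,q)$-trace norm of Richard et al. (2014). In this section all algorithms receive $k=k_p$ as part of their input.

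**Assumption 2 (Planted-clique hardness).** No efficient test strongly distinguishes $G(p,1/2)$ from the same graph with a uniformly planted $k$-clique.

This is Assumption 1 of THZ. It is conjectured to hold for $k=\lceil p^{1/2-\varepsilon}\rceil$, for every fixed $\varepsilon\in(0,1/2)$.

Let $\mathcal E_p$ be the symmetric matrices with zero diagonal. Let $x$ be uniform among vectors in $\{0,\pm1\}^p$ with exactly $k$ nonzero entries, and let $\epsilon_0$ be an independent uniform sign. Set
$$
\theta=\epsilon_0\,\frac{xx^\top-\operatorname{diag}(x_1^2,\dots,x_p^2)}{\sqrt{k(k-1)}},
\qquad
\lambda=\frac1{4\sqrt L}\binom k2^{1/2}. \tag{2}
$$

**Lemma 1.** If $k\ge L$ and Assumption 2 holds, then (2) is a hard symmetric spike model.

### 4.2 Computational lower bounds

**Theorem 4.** Suppose that $k\ge\log p$ and Assumption 2 holds. Each of $\|\cdot\|_{\mathrm{sp},k}^\circ$ and $\|\cdot\|_{\square,k}^\circ$ has a reverse gap of size $\Omega(\sqrt k/L^4)$. Every efficient approximator $g$ of either norm satisfies
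$$
\limsup_{p\to\infty}\ \gamma_{g,p}\,\frac{(\log p)^4}{\sqrt k}\ge c
$$
for a universal constant $c>0$.

Both proofs are in Appendix C.4.

**Remark 4 (Tightness).** Proposition 2 below gives deterministic distortions $3\sqrt k$ and $4\sqrt{k\log(ek)}$. Under the planted-clique conjecture, the optimal distortion for both dual norms is therefore $\sqrt k$, up to logarithmic factors, whenever $k=\lceil p^\beta\rceil$ with $0<\beta<1/2$.

## 5 Discussion

Approximation algorithms cannot be dualized by a black-box argument. Reverse gaps from symmetric Gaussian spike models can be, and the dual gap rests on the same hardness assumption as the primal one.

The theorem does not cover every reverse gap. Isotropy is used to recover Gaussian noise from tiny spikes, and homogeneity is used to amplify a small advantage. In particular, the cumulant model of THZ is outside its scope. We also prove no matching upper bound for the tensor norms, and we have not optimized the logarithmic loss.

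## References

- Bernasconi, M. and Malavolta, G. (2026). Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.
- De, D. and Kunisky, D. (2026). Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.
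- Friedland, S. and Lim, L.-H. (2016). The computational complexity of duality. *SIAM J. Optim.* 26.
- Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. *Math. Comp.* 87.
- Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60.
- He, S., Hu, H., Jiang, B. and Li, Z. (2023). Approximating tensor norms via sphere covering: bridging the gap between primal and dual. *SIAM J. Optim.* 33.
- Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.
- Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
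- Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.
- Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.
- Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. *NeurIPS*.
- Tang, R., Han, Y. and Zhang, A. R. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## A Polynomial-Time Upper Bounds for the Dual Sparse Norms

**Proposition 2.** Let $k\ge2$, let $M_i$ denote the $i$th row of $M$, and put
$$
F(M)=\sum_{i=1}^p\max\{\|M_i\|_2,\ \|M_i\|_1/\sqrt k\}.
$$
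On their respective domains,
$$
\frac{F(M)}{\sqrt k}\le\|M\|_{\mathrm{sp},k}^\circ\le3F(M),
\qquad
\frac{F(M)}{\sqrt k}\le\|M\|_{\square,k}^\circ\le4\sqrt{\log(ek)}\,F(M).
$$

*Proof.* The function $F$ is a norm. For $k$-sparse unit vectors $u,v$, we have $F(uv^\top)=\|u\|_1\le\sqrt k$. Applying this to the atoms proves both lower bounds.

For the upper bounds, sort row $i$ by decreasing magnitude and split it into vectors $y_{i1},y_{i2},\dots$ with $k-1$ entries each, the last possibly shorter. Since $\|y_{i,b+1}\|_2\le\|y_{ib}\|_1/\sqrt{k-1}$,
$$
M=\sum_{i,b}e_iy_{ib}^\top,\qquad \sum_{i,b}\|y_{ib}\|_2\le(1+\sqrt2)F(M).
$$

If $M$ is symmetric, replace each summand by its symmetric part. That part is supported on at most $k$ indices and has trace norm at most $\|y_{ib}\|_2$. Its eigendecomposition uses only $k$-sparse vectors, which proves the first upper bound.

For the second, take a nonnegative vector with nonzero entries $y_1\ge\dots\ge y_m$, where $m\le k$, and set $y_{m+1}=0$. The decomposition $y=\sum_j(y_j-y_{j+1})\mathbf 1_{[j]}$ gives
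$$
\|e_iy^\top\|_{\square,k}^\circ\le\sum_jy_j(\sqrt j-\sqrt{j-1})\le\sqrt{\log(ek)}\,\|y\|_2 .
$$
Splitting a signed vector into its positive and negative parts costs a factor $\sqrt2$, and $\sqrt2(1+\sqrt2)<4$. ∎

## B Additional Lemmas

**Lemma 2 (Two strength laws).** Let $D\ge1$ be an integer and $0<\tau\le1/2$. There are explicit weights $0\le w_j\le\tau^2/j^2$, for $1\le j\le D$, such that the following symmetric random variables have equal moments through order $2D$:

- $|V_0|=j$ with probability $w_j$ for each odd $j$, and otherwise $V_0=0$;
- $|V_1|=\tau$ with probability $1/2$, $|V_1|=j$ with probability $w_j$ for each even $j$, and otherwise $V_1=0$.

*Proof.* Evaluate the Lagrange basis for the nodes $1^2,\dots,D^2$ at $\tau^2$:
$$
c_j=\prod_{i\le D,\ i\ne j}\frac{i^2-\tau^2}{i^2-j^2}.
$$
The sign of $c_j$ is $(-1)^{j-1}$, and
$$
|c_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2 .
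$$
Set $w_j=\tau^2|c_j|/(2j^2)$. Then $\sum_jw_j\le2\tau^2\le1/2$, so both laws are well defined.

For $1\le m\le D$, interpolating $x^{m-1}$ gives $\tau^{2m-2}=\sum_jc_jj^{2m-2}$. Multiplying by $\tau^2/2$ yields
$$
\tfrac12\tau^{2m}+\sum_{j\text{ even}}w_jj^{2m}=\sum_{j\text{ odd}}w_jj^{2m}.
$$
Thus the even moments agree. The odd moments vanish by symmetry. ∎

**Lemma 3 (Tiny spikes sum to a Gaussian).** Let $\theta_1,\theta_2,\dots$ be independent copies of a unit vector satisfying (M1), independent of $Z$. For integers $0\le m\le n$ and $\delta=\sqrt{2N/n}$,
$$
d_{\rm TV}\Big(Z+\delta\sum_{i\le m}\theta_i,\ \sqrt2Z\Big)\le\frac{4N^2}n+\frac{\sqrt N}2\Big|\frac mn-\frac12\Big| .
$$

*Proof.* We use Lindeberg replacement. For measurable $f:\mathcal E_p\to[0,1]$, let $G(x)=\mathbb Ef(x+Z)$. Differentiating the Gaussian density, and using that the fourth Hermite polynomial has second moment $24$, gives
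$$
\Big|\frac{d^4}{dt^4}G(x+tv)\Big|\le\sqrt{24}\,\|v\|_2^4 .
$$

Let $Z_i$ be independent copies of $Z$. The vectors $\theta_i$ and $Z_i/\sqrt N$ have equal moment tensors through order three. Their lengths have fourth moments $1$ and at most $3$, respectively. By Taylor's theorem, replacing $\delta\theta_i$ by $\delta Z_i/\sqrt N$ changes the expectation of $G$ by at most $4\delta^4/\sqrt{24}\le\delta^4$. All $m$ replacements together cost at most $4N^2/n$ in total variation.

The resulting law is $\mathcal N(0,2yI)$, with $y=1/2+m/n\in[1/2,3/2]$. Its relative entropy with respect to $\mathcal N(0,2I)$ is
$$
\tfrac N2(y-1-\log y)\le\tfrac N2(y-1)^2 .
$$
Pinsker's inequality gives the second term. ∎

## C Proofs

### C.1 Proof of Proposition 1

We use two standard facts about Gaussian space. First, for $|t|\le1$ and an independent standard Gaussian $Z'$, the operator
$$
U_tf(y)=\mathbb Ef\big(ty+\sqrt{1-t^2}\,Z'\big)
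$$
multiplies the degree-$m$ Hermite component of $f$ by $t^m$. Second, by Carbery and Wright (2001, Theorem 8), there is a universal $C_1$ such that every nonzero polynomial $P$ of degree at most $D$ satisfies
$$
\Pr\big(|P(Z)|\le\varepsilon\|P\|_{L^2}\big)\le C_1D\varepsilon^{1/D}\qquad(\varepsilon>0). \tag{3}
$$
All $L^2$ norms below refer to the law of $Z$.

Suppose that an efficient test $\psi$ has advantage at least $p^{-A}$ for all large $p$. We construct a strong test for the original model. Define
$$
f(y)=\Pr(\psi(Oy)=1),\qquad h=\mathbb E_{t_1}U_{t_1}f-\mathbb E_{t_0}U_{t_0}f,\qquad\kappa=p^{-A}L^{-D}.
$$
The probability defining $f$ is over $O$ and the randomness of $\psi$. The choice of $D$ gives $p^{A+1}\le L^D\le Lp^{A+1}$. Hence $1/\kappa$ is polynomially bounded, and
$$
L^{-2D}\le\kappa/p. \tag{4}
$$

*Under the null.* Because the moments match, $h$ has no Hermite component of degree at most $D$. Every higher component of $f$ is multiplied by a number of magnitude at most $2L^{-2D}$. Since $0\le f\le1$, (4) gives $\|h\|_{L^2}\le2\kappa/p$. By Markov's inequality, $|h(Z)|\le\kappa/4$ w.h.p.

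*Under the alternative.* Fix $\theta_0$ in the support of $\theta$, and put $H(z)=h(\lambda\theta_0+z)$. With $f^{[t]}(x)=f(t\lambda\theta_0+x)$, we have
$$
H=\mathbb E_{t_1}U_{t_1}f^{[t_1]}-\mathbb E_{t_0}U_{t_0}f^{[t_0]}. \tag{5}
$$
Let $P$ be the projection of $H$ onto polynomials of degree at most $D$. Each $f^{[t]}$ takes values in $[0,1]$. By (4), (5) and the triangle inequality,
$$
\|H-P\|_{L^2}\le2L^{-2D}\le2\kappa/p. \tag{6}
$$

By (M2) and the rotation invariance of $Z$, the pair $(O\theta_0,OZ)$ has the law of $(\theta,Z)$. Taking expectations in (5) therefore shows that $|\mathbb EH(Z)|$ equals the advantage of $\psi$. In particular,
$$
\|P\|_{L^2}\ge|\mathbb EP(Z)|=|\mathbb EH(Z)|\ge p^{-A}.
$$
Applying (3) with $\varepsilon=L^{-D}$ gives
$$
\Pr(|P(Z)|\le\kappa)\le C_1D/L=O(1/\log L).
$$
Combining this with (6), we obtain $|h(\lambda\theta_0+Z)|\ge3\kappa/4$ w.h.p., uniformly in $\theta_0$.

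*The test.* Given $Y$, sample $t_0,t_1,O,Z'$ and compute
$$
\psi\Big(O\big(t_1Y+\sqrt{1-t_1^2}\,Z'\big)\Big)-\psi\Big(O\big(t_0Y+\sqrt{1-t_0^2}\,Z'\big)\Big).
$$
This is an unbiased estimate of $h(Y)$ with values in $[-1,1]$. By Chebyshev's inequality, the mean $\widehat h$ of $\lceil p/\kappa^2\rceil$ independent estimates is within $\kappa/8$ of $h(Y)$ w.h.p. Accepting when $|\widehat h|>\kappa/2$ is thus an efficient strong test, contradicting hardness. ∎

### C.2 Proof of Theorem 1

*Parameters.* Take $A=2C_0+3$ and $D$ as in Proposition 1. Set
$$
a=\frac{\lambda}{DL^2},\qquad n=N^2p^2,\qquad\tau=\frac1a\sqrt{\frac{2N}n},\qquad J=\lceil\log_2N\rceil,\qquad\sigma_l=2^{-l/2}.
$$
Since $1\le\lambda\le\sqrt N$, we have $\tau\to0$ and
$$
n\tau^2=2N/a^2\ge2D^2L^4. \tag{7}
$$
Let $V_0,V_1$ be the variables of Lemma 2. Then $t_b=V_b/(DL^2)$ satisfies the hypotheses of Proposition 1, and $t_b\lambda=aV_b$.

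*One round.* Using independent copies of $V_b$ and $\theta$, define
$$
W_b=a\sum_{i=1}^nV_{b,i}\theta_i,\qquad X_b=a\sum_{i=1}^nV_{b,i}I_{\{|V_{b,i}|\ge1\}}\theta_i .
$$
We have $W_0=X_0$. To compare $W_1$ with $X_1$, condition on all the magnitudes $|V_{1,i}|$ and on $X_1$. By the symmetry of $\theta$, the difference $W_1-X_1$ is then distributed as $a\tau\sum_{i\le m}\theta_i$, where $m$ counts the indices with $|V_{1,i}|=\tau$.

Here $a\tau=\sqrt{2N/n}$. Unconditionally $m$ is binomial with parameters $n$ and $1/2$, so $\mathbb E|m/n-1/2|\le1/(2\sqrt n)$. Averaging Lemma 3 gives
$$
d_{\rm TV}\big(Z+W_1,\ \sqrt2Z+X_1\big)\le\frac{4N^2}n+\frac14\sqrt{\frac Nn}\le\frac1p. \tag{8}
$$

*The construction.* Let $X_b^{(1)},\dots,X_b^{(J)}$, for $b=0,1$, be mutually independent copies of $X_b$. Set
$$
\xi_b=\sum_{l=1}^J\sigma_lX_b^{(l)},\qquad\sigma=\sigma_J\le N^{-1/2}.
$$

*Proof of part 1.* The total coefficient mass of $\xi_b$ is $aS$, where
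$$
S=\sum_{l=1}^J\sigma_l\sum_{i=1}^n|V_{b,i}^{(l)}|\,I_{\{|V_{b,i}^{(l)}|\ge1\}}.
$$
Using $w_j\le\tau^2/j^2$, $\sum_l\sigma_l\le3$ and $\sum_l\sigma_l^2\le1$, we find
$$
\mathbb ES\le3n\tau^2(1+\log D),\qquad\operatorname{Var}S\le nD\tau^2 .
$$
By Chebyshev's inequality and (7), $\Pr(S>\mathbb ES+n\tau^2)\le D/(n\tau^2)\to0$. Hence w.h.p.
$$
aS\le4an\tau^2(1+\log D)=\frac{8NDL^2(1+\log D)}\lambda\le\frac{CNL^3}\lambda,
$$
because $D(1+\log D)=O(L)$.

*Proof of part 2.* For $0\le j\le J$, define
$$
Y_j=\sigma_jZ+\sum_{l\le j}\sigma_lX_0^{(l)}+\sum_{l>j}\sigma_lX_1^{(l)}.
$$
Then $Y_0\sim\mathbb P_p^\circ$ and $Y_J\sim\mathbb Q_p^\circ$. For $j\ge1$, put
$$
R_j=\sum_{l<j}\sigma_lX_0^{(l)}+\sum_{l>j}\sigma_lX_1^{(l)} .
$$
Since $\sigma_{j-1}=\sqrt2\,\sigma_j$,
$$
Y_{j-1}=R_j+\sigma_j\big(\sqrt2Z+X_1^{(j)}\big),\qquad Y_j=R_j+\sigma_j\big(Z+X_0^{(j)}\big).
$$

We interpolate within round $j$, using fresh independent variables:
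$$
Y_{j,i}=R_j+\sigma_j\Big(Z+a\sum_{l\le i}V_{0,l}\theta_l+a\sum_{i<l\le n}V_{1,l}\theta_l\Big),\qquad0\le i\le n .
$$
The vector $Y_{j,n}$ has the law of $Y_j$, and (8) gives $d_{\rm TV}(Y_{j,0},Y_{j-1})\le1/p$.

Given an efficient test $\phi$, define a test $\psi$ as follows. On input $y$, choose $(j,i)$ uniformly from $[J]\times[n]$, sample the auxiliary variables, and output
$$
\phi\Big(R_j+\sigma_j\Big(y+a\sum_{l<i}V_{0,l}\theta_l+a\sum_{i<l\le n}V_{1,l}\theta_l\Big)\Big).
$$
This test is efficient. If $y=aV_1\theta+Z$, the argument of $\phi$ has the law of $Y_{j,i-1}$. If $y=aV_0\theta+Z$, it has the law of $Y_{j,i}$.

Let $\Delta_p$ be the advantage of $\psi$ between these two inputs. Telescoping over $i$, and then over $j$, gives
$$
|\mathbb E\phi(Y_0)-\mathbb E\phi(Y_J)|\le Jn\,\Delta_p+J/p .
$$
By Proposition 1, $\Delta_p<p^{-A}$ for infinitely many $p$. Since $n\le p^{A-1}$, the right side is at most $2J/p$ for those $p$. This tends to zero. ∎

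### C.3 Proof of Theorem 3

Take a $1/(2d)$-net of the unit sphere in $\mathbb R^p$ with at most $(1+4d)^p$ points. By multilinearity, $\|Z\|_s$ is at most twice the maximum over $d$-tuples from the net. A Gaussian union bound then gives $\|Z\|_s\le C_d\sqrt p$ w.h.p.

**(a)** Apply Theorem 2 to the norm $\nu^\circ$, whose dual is $\nu$. Since $\nu^\circ\le\|\cdot\|_s$, we may take $r_p=C_d\sqrt p$.

Splitting each factor by sign writes $\theta$ as a signed sum of $2^d$ tensors $p^{-d/2}\mathbf 1_{I_1}\otimes\dots\otimes\mathbf 1_{I_d}$. Each has dual cut norm at most one, so we may take $\alpha_p=2^d$. Thus $s_p/r_p\asymp_dp^{d/4-1/2}/L^B$, as required.

**(b)** Let $q=\lfloor p/d\rfloor$, and choose disjoint blocks $B_1,\dots,B_d\subseteq[p]$ of size $q$. For $T\in(\mathbb R^q)^{\otimes d}$, obtain $\iota(T)$ by placing $T$ on $B_1\times\dots\times B_d$, averaging over permutations of the modes, and multiplying by $\sqrt{d!}$. The $d!$ permuted blocks are disjoint, so $\iota$ is a Euclidean isometry into $\operatorname{Sym}^d(\mathbb R^p)$.

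The image of the $q$-dimensional spike model is a symmetric spike model. It is hard, since a strong test for it, used at $p=dq$, would contradict Assumption 1.

For every unit vector $x$,
$$
|\langle\iota(Z),x^{\otimes d}\rangle|=\sqrt{d!}\,|\langle Z,x_{B_1}\otimes\dots\otimes x_{B_d}\rangle|\le\sqrt{d!}\,\|Z\|_s ,
$$
so we may take $r_p\asymp_d\sqrt p$. Regard $u^{(j)}$ as a vector supported on $B_j$. Polarization with independent uniform signs gives
$$
\iota(\theta)=\frac1{\sqrt{d!}}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_d\Big(\sum_j\epsilon_ju^{(j)}\Big)^{\otimes d}\Big].
$$
Each inner sum has length $\sqrt d$, so we may take $\alpha_p=d^{d/2}$. Theorem 2 completes the proof. ∎

### C.4 Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* Use the orthonormal basis $E_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$, for $i<j$. The coordinates of $\theta$ are $\epsilon_0x_ix_j\binom k2^{-1/2}$. They are uncorrelated and have equal variances, which gives (M1). Conjugation by a uniform signed permutation matrix, followed by a uniform global sign, gives (M2). Also $1\le\lambda\le\sqrt N$, because $L\le k\le p$.

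For hardness we use the standard Gaussianization of planted clique (Ma and Wu, 2015; Brennan et al., 2018). Let $m=1/(4\sqrt L)$, and let $\varphi_m$ be the density of $\mathcal N(m,1)$. For each pair $i<j$, independently draw $G_{ij}$ from $\varphi_m$ if the edge is present. If it is absent, draw $G_{ij}$ from the density
$$
\frac{(2\varphi_0-\varphi_m)_+}{1+\varepsilon},\qquad\text{where }\ \varepsilon=\int(\varphi_m-2\varphi_0)_+ .
$$
Rejection sampling from $\varphi_0$ produces this density with acceptance probability at least $1/2$. Thus $p$ trials per pair suffice w.h.p.

The inequality $\varphi_m(z)>2\varphi_0(z)$ requires $z-m>(\log2)/m-m/2$. The Gaussian tail bound therefore gives $\varepsilon\le p^{-3}$.

A clique edge produces exactly $\mathcal N(m,1)$. A fair random edge produces a density that is at least $\varphi_0/(1+\varepsilon)$, and hence lies within $\varepsilon$ of $\mathcal N(0,1)$ in total variation.

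Output $\sum_{i<j}\epsilon_0\epsilon_i\epsilon_jG_{ij}E_{ij}$, with independent uniform signs. Up to total variation $o(1)$, this has the law of $Z$ under the null and of $\lambda\theta+Z$ under the alternative. A strong test for (2) would therefore contradict Assumption 2. ∎

*Proof of Theorem 4.* The diagonal matrix in (2) has norm at most $k$ in either dual norm, and $\|xx^\top\|_{\mathrm{sp},k}^\circ\le k$. Writing $x=\mathbf 1_R-\mathbf 1_S$ with disjoint $R,S$ gives
$$
\|xx^\top\|_{\square,k}^\circ\le(\sqrt{|R|}+\sqrt{|S|})^2\le2k .
$$
Both dual norms of $\theta$ are thus at most $3k/\sqrt{k(k-1)}\le5$, and we take $\alpha_p=5$.

For every matrix $H$ with $\|H\|_2=1$, the variable $\langle Z,H\rangle$ is centered Gaussian with variance at most one. The sparse cut norm is the largest magnitude among at most $(p+1)^{2k}$ such variables. Using a $1/4$-net on each support, the sparse spectral norm is at most twice the largest magnitude among at most $\binom pk9^k$ such variables. A union bound allows $r_p=C'\sqrt{kL}$ for both norms, with $C'$ universal.

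Since $\lambda\asymp k/\sqrt L$, we obtain $s_p/r_p\asymp\sqrt k/L$. The result follows from Lemma 1 and Theorem 2 with $C_0=2$. ∎
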